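# The exact distance from concavity of Erlang loss resource pooling games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the resource pooling games of Karsten, Slikker and Van Houtum. Service providers with a common mean service time and a common penalty per lost customer share an Erlang loss system, resource costs are concave, and every coalition holds an optimal integer number of servers. These games have a nonempty core but need not be concave. We determine how far from concave they can be. Each of them lies below a concave game that exceeds it by a factor of at most $(1+\sqrt2)/2\approx1.207$, and by less than the cost of one more server. We give the best possible multiplicative and additive bounds for every number of servers. The matching examples also show that the Shapley value can overcharge a coalition by a factor arbitrarily close to $(1+\sqrt2)/2$. The upper bounds rest on a new property of the Erlang loss function: under linear resource costs, the corners of the graph of optimal costs against offered load are the vertices of a concave polygon.

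**Keywords:** cooperative games; concavity; Shapley value; Erlang loss function.

## 1 Introduction

Hospital departments that share beds, and airlines that share spare parts, spend less together than apart. Whether such a pool survives depends on how its bill is split. Karsten, Slikker and Van Houtum (2011) studied this question for pools that operate as Erlang loss systems with an optimized number of servers. They proved that charging in proportion to arrival rates is stable, and even population monotonic.

The natural strengthening of their theorem would be concavity, which says that a player adds less to the costs of a coalition as that coalition grows. In a concave game the Shapley value is stable, and so is charging each entrant the extra costs it causes (Shapley, 1971). Karsten et al. (2011, Example 3.2) rule this out with a game in which a marginal cost rises by about one twentieth of the cost of a server. The example does not tell whether the failure is always slight. In this paper we find its exact worst case.

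Two bodies of work are related to ours. The first concerns cooperation in queueing systems. Anily and Haviv (2010) analyze single-server games that have a nonempty core without being concave. Özen et al. (2011) and Karsten et al. (2014) give further core results for loss systems, and Karsten et al. (2015) treat delay systems. Closest to us, Karsten et al. (2017) compare allocation rules, including rules of Shapley type, for arbitrary cost functions whose costs per unit of demand are non-increasing. A non-decreasing function with that property is within a factor 2 of a concave function (Bennett and Sharpley, 1988, Chapter 2). To our knowledge, this factor 2 was the best bound available for resource pooling games.

The second body of work concerns the Erlang loss function. The lost load is convex in the number of servers (Messerli, 1972; Jagers and Van Doorn, 1986) and in the offered load (Harel, 1990; Krishnan, 1990). Under linear resource costs, the first fact justifies Moe's principle: add servers as long as the next one pays for itself (Jensen, 1950). By the second fact, the optimal costs form a chain of convex arcs as the load grows, one arc for each number of servers. These results do not say how the arcs are placed relative to each other, which is what we need.

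We make four contributions.

1. For linear resource costs, we prove that the endpoints of the arcs form a concave polygon (Theorem 4.5). This identifies the least concave majorant of the optimal costs.
2. For all concave resource costs, we construct a concave game that lies above the resource pooling game. It overestimates the costs of a coalition with $s\ge1$ servers by a factor of at most $\max_{0\le t\le1}(s+t)/(s+t^{s+1})$, which never exceeds $(1+\sqrt2)/2$. We also bound the additive error (Theorem 4.8).
3. We show that both bounds are best possible for every $s$, even with identical players and linear resource costs (Theorem 5.2).
4. The same construction limits the alternatives to the proportional rule. The Shapley value can overcharge a coalition by more than 20%, and all stable allocations can be nearly proportional even though pooling saves almost all costs (Theorems 6.1 and 6.2).

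Section 2 collects preliminaries and Section 3 presents the model. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats other allocation rules, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative game theory

A *game* $(N,c)$ consists of a finite player set $N$ and costs $c(M)$ for all $M\subseteq N$, with $c(\emptyset)=0$. For $x\in\mathbb R^N$ we write $x_M=\sum_{i\in M}x_i$. The vector $x$ is *stable*, or in the *core*, if $x_N=c(N)$ and $x_M\le c(M)$ for all $M$. The game is *concave* if
$$c(M\cup\{i\})-c(M)\ge c(R\cup\{i\})-c(R)\quad\text{whenever } M\subseteq R\subseteq N\setminus\{i\}.$$

Each ordering of the players gives a *marginal vector*, which charges every player the increase in costs caused by joining its predecessors. The *Shapley value* $\Phi(c)$ is the average of the marginal vectors. In a concave game every marginal vector is stable (Shapley, 1971). Concave games are therefore *exact* in the sense of Schmeidler (1972): for each $M$, some stable $x$ has $x_M=c(M)$.

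### 2.2 Preliminaries on the Erlang loss function

Let $B(s,a)$ be the blocking probability with $s\in\mathbb N_0$ servers and offered load $a>0$. We work with the *lost load*
$$\ell(s,a)=aB(s,a)=\frac{a^{s+1}/s!}{\sum_{j=0}^s a^j/j!}.\tag{1}$$
The classical representation (Jagerman, 1974)
$$\ell(s,a)=\left(\int_0^\infty e^{-ax}(1+x)^s\,dx\right)^{-1}\tag{2}$$
extends $\ell$ smoothly to real $s\ge0$.

Given $(s,a)$, let $\xi$ be a random variable with density $g(x)=\ell(s,a)e^{-ax}(1+x)^s$ on $[0,\infty)$. We write $\mathrm E_0$, $\mathrm{Var}_0$ and $\mathrm{Cov}_0$ for moments under this density, and use subscript 1 when $s$ is replaced by $s+1$. Put
$$\gamma=\gamma(s,a)=\mathrm E_0\xi,\qquad r=1+\gamma,\qquad \beta_i=\mathrm E_i\ln(1+\xi).$$
Differentiating (2) gives
$$\frac{\partial\ell}{\partial a}=\gamma\ell,\qquad \frac{\partial\ell}{\partial s}=-\beta_0\ell,\qquad \frac{\partial\gamma}{\partial a}=-\mathrm{Var}_0\xi.\tag{3}$$
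Adding a server multiplies the integrand in (2) by $1+x$. Hence
$$\ell(s,a)=r\,\ell(s+1,a),\qquad \mathrm E_1\psi(\xi)=\frac{\mathrm E_0[(1+\xi)\psi(\xi)]}{r},\qquad \gamma(s+1,a)=\gamma+\frac{\mathrm{Var}_0\xi}{r}.\tag{4}$$

## 3 Model

### 3.1 Resource pooling situations and games

We use the model of Karsten et al. (2011) without change. A *resource pooling situation* is a tuple $\varphi=(N,\lambda,\tau,H,p)$. Player $i$ has a Poisson stream of customers with rate $\lambda_i>0$, the mean service time is $\tau>0$, and a lost customer costs $p>0$. Holding $s$ servers costs $H(s)$ per time unit, where $H:\mathbb N_0\to\mathbb R_+$ is concave, increasing and unbounded. The situation is *linear* if $H(s)=hs$.

The optimal costs at offered load $a>0$ are
$$C(a)=\min_{s\in\mathbb N_0}\Big\{H(s)+\frac p\tau\,\ell(s,a)\Big\}.\tag{5}$$
The *resource pooling game* has $c^\varphi(M)=C(\lambda_M\tau)$ for nonempty $M$, and $S^*_M$ denotes the smallest optimal number of servers for $M$.

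Karsten et al. (2011, Theorem 5.1) prove that $c^\varphi(M)/\lambda_M$ does not increase as $M$ grows. Equivalently, $C(a)/a$ is non-increasing. In particular, the proportional allocation $\mathcal A_i(\varphi)=c^\varphi(N)\lambda_i/\lambda_N$ is stable.

**Example 3.1.** Five airlines pool a rarely needed part. Let $\lambda_1=\dots=\lambda_4=0.01$, $\lambda_5=0.04$, $\tau=1$, $H(s)=s$ and $p=150$. A coalition with arrival rate $k/100$ pays $1.5k$ without stock, and more than 2 with two or more parts. Holding one part is cheaper than both for $k=1,\dots,8$, so
$$c^\varphi(M)=1+\frac{1.5k^2}{100+k}.$$
Player 1 adds about $0.044$ to the costs of $\{2\}$, but about $0.202$ to the costs of $\{2,3,4,5\}$. ♦

### 3.2 Distance from concavity

We look for a concave game $d\ge c^\varphi$ that is as close to $c^\varphi$ as possible. For ratios, the restriction to $d\ge c^\varphi$ loses nothing, since a concave game can be rescaled. The answer involves the constants
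$$\rho_s=\max_{0\le t\le1}\frac{s+t}{s+t^{s+1}},\qquad \delta_s=\max_{0\le t\le1}\,(t-t^{s+1})=\frac{s}{(s+1)^{1+1/s}}\tag{6}$$
for $s\in\mathbb N$, together with $\rho_0=1$ and $\delta_0=0$.

The first-order condition gives $\rho_s=1+t_s/(s+1)$, where $t_s\in(0,1)$ solves $t^s(s+1+t)=1$. Thus $t_1=\sqrt2-1$ and $\rho_1=(1+\sqrt2)/2$. Since $t_2<0.6$, $t_3<0.8$ and $t_s<1$, we have $\rho_s<1.2<\rho_1$ for all $s\ge2$. Furthermore, $\delta_s<1$ and $\delta_s\to1$.

| $s$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\rho_s$ | 1.207 | 1.177 | 1.150 | 1.130 | 1.071 |
| $\delta_s$ | 0.250 | 0.385 | 0.472 | 0.535 | 0.715 |

*Table 1: The constants in (6), rounded.*

## 4 Analysis of the optimal costs and their concave majorant

### 4.1 Proof approach

Let $\widehat C$ be the least concave majorant of $C$ on $(0,\infty)$. It is finite because $C(a)\le H(0)+pa/\tau$. Our concave game will be
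$$d^\varphi(M)=\widehat C(\lambda_M\tau)\quad(M\ne\emptyset),\qquad d^\varphi(\emptyset)=0.\tag{7}$$
For $q>0$, define the normalized linear costs
$$C_q(a)=\min_{s\in\mathbb N_0}\{s+q\ell(s,a)\},$$
with least concave majorant $\widehat C_q$. Our first lemma reduces the problem to these functions.

**Lemma 4.1.** *Let $s$ attain the minimum in (5) at load $a$. Put $h=H(s+1)-H(s)$ and $q=p/(\tau h)$. Then $s$ attains the minimum in $C_q(a)$, and*
$$\widehat C(a)-C(a)\le h\big(\widehat C_q(a)-C_q(a)\big),\qquad C(a)\ge hC_q(a).$$

*Proof.* We have $h>0$ because $H$ is concave and unbounded. Let $b=H(s)-hs$. By concavity, $H(k)\le b+hk$ for all $k\in\mathbb N_0$. Hence $b\ge H(0)\ge0$, and $C\le b+hC_q$ at every load. At load $a$,
$$C(a)\le b+hC_q(a)\le b+h\big(s+q\ell(s,a)\big)=C(a),$$
so both inequalities are equalities. Finally, $b+h\widehat C_q$ is a concave majorant of $C$ and is therefore at least $\widehat C$. All three claims follow. ∎

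Two steps remain. In Section 4.2 we pass a smooth curve through the corners of $C_q$ and prove that it is concave. This shows that $\widehat C_q$ consists of the chords between successive corners. In Section 4.3 we bound how far $C_q$ falls below one chord.

### 4.2 The switching curve and its properties

We begin with four moment inequalities. The first is standard for distributions with an increasing failure rate (Barlow and Proschan, 1975).

**Lemma 4.2.** *For all real $s\ge0$ and $a>0$:*

(i) $\mathrm{Var}_0\xi\le\gamma^2$;

(ii) $\gamma/r\le\beta_0\le\ln r$;

(iii) $\beta_1\le\gamma(1+\ln r)/r<\gamma$;

(iv) $\mathrm E_0[1/(1+\xi)]\le r/(1+2\gamma)$.

*Proof.* The function
$$\mu(x)=\frac1{g(x)}\int_x^\infty g(y)\,dy=\int_0^\infty e^{-at}\Big(1+\frac t{1+x}\Big)^s dt$$
is non-increasing, and $\mathrm E_0\mu(\xi)=\gamma$. So for a smooth convex $\psi$ of polynomial growth,
$$\mathrm E_0\psi(\xi)-\psi(0)=\mathrm E_0[\psi'(\xi)\mu(\xi)]\le\gamma\,\mathrm E_0\psi'(\xi).\tag{8}$$
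The equality is Fubini's theorem. The inequality holds because a non-decreasing and a non-increasing function of $\xi$ have non-positive covariance.

Taking $\psi(x)=x^2$ in (8) gives (i). Taking $\psi(x)=-\ln(1+x)$ gives $\beta_0\ge\gamma\,\mathrm E_0[1/(1+\xi)]$, and both bounds in (ii) then follow from Jensen's inequality. Taking $\psi(x)=(1+x)\ln(1+x)$ and using (4) gives $r\beta_1\le\gamma(1+\beta_0)$, which implies (iii). Finally, the Cauchy–Schwarz inequality and (i) give
$$\gamma^2\le \mathrm E_0\Big[\frac{\xi}{1+\xi}\Big]\,\mathrm E_0[\xi+\xi^2]\le\Big(1-\mathrm E_0\frac1{1+\xi}\Big)(\gamma+2\gamma^2),$$
which is (iv). ∎

By (3) and part (i), we recover the known convexity of $\ell$ in the load:
$$\frac{\partial^2\ell}{\partial a^2}=(\gamma^2-\mathrm{Var}_0\xi)\,\ell\ge0.\tag{9}$$

Let $F(s,a)=\ell(s,a)-\ell(s+1,a)$ be the load saved by one more server. Using $s$ or $s+1$ servers is equally costly exactly when $qF(s,a)=1$. In that case, (4) gives
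$$q\ell(s,a)=r/\gamma,\qquad q\ell(s+1,a)=1/\gamma.\tag{10}$$
The next lemma describes where this happens.

**Lemma 4.3.** *The function $F$ is strictly increasing in $a$, strictly decreasing in $s$, and smaller than 1. For $q>1$, the equation $qF(\sigma(a),a)=1$ defines an increasing bijection $\sigma:[1/(q-1),\infty)\to[0,\infty)$, which is smooth in the interior of its domain.*

*Proof.* By (3) and (4),
$$\frac{\partial F}{\partial a}=\ell(s+1,a)\Big(\gamma^2-\frac{\mathrm{Var}_0\xi}{r}\Big)>0,\qquad \frac{\partial F}{\partial s}=\ell(s+1,a)(\beta_1-r\beta_0)<0.$$
The first sign follows from Lemma 4.2(i), and the second from parts (ii) and (iii). Hence $F(s,a)\le F(0,a)=a/(1+a)<1$.

We have $qF(0,a)=1$ at $a=1/(q-1)$, and $F(s,a)\to0$ as $s\to\infty$. So $\sigma$ is well defined and strictly increasing. For integer $k$, (1) gives $\ell(k,a)=a-k+O(1/a)$ as $a\to\infty$. Thus $F(s,a)\ge F(\lceil s\rceil,a)\to1$, and $\sigma$ takes every value $s\ge0$. Smoothness follows from the implicit function theorem. ∎

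If $q\le1$, then holding no servers is the only optimal choice at every load. For $q>1$, define the *switching loads* $a_k=\sigma^{-1}(k-1)$ for $k\in\mathbb N$. They increase to infinity. By Lemma 4.3, holding $k\ge1$ servers is optimal exactly on $[a_k,a_{k+1}]$, and holding none is optimal on $(0,a_1]$. The continuous function
$$V(a)=\sigma(a)+q\ell(\sigma(a),a)=\sigma(a)+1+q\ell(\sigma(a)+1,a)\tag{11}$$
therefore satisfies $V(a_k)=C_q(a_k)$ for all $k$.

The following lemma is the main step of the paper. Its proof combines the two expressions in (11) so that the unknown $\sigma''$ cancels.

**Lemma 4.4.** *For $q>1$, the function $V$ is concave on $[a_1,\infty)$.*

*Proof.* Fix $a>a_1$ and take all moments at $(s,a)=(\sigma(a),a)$. Primes denote derivatives along the curve. For $i\in\{0,1\}$, let
$$L_i=q\ell(\sigma(a)+i,a),\qquad W=\xi-\sigma'(a)\ln(1+\xi),\qquad Q_i=(\mathrm E_iW)^2-\mathrm{Var}_iW.$$
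By (10), $L_0=r/\gamma$ and $L_1=1/\gamma$.

*Step 1: eliminating $\sigma''$.* Differentiating (2) along the curve gives
$$L_i'=L_i\,\mathrm E_iW,\qquad (\mathrm E_iW)'=-\mathrm{Var}_iW-\sigma''\beta_i.$$
So $L_i''=L_i(Q_i-\sigma''\beta_i)$. Put $\theta_0=1-\beta_1/\gamma$ and $\theta_1=r\beta_0/\gamma-1$. The two expressions in (11) yield
$$V''=-\theta_1\sigma''+\frac r\gamma Q_0,\qquad V''=\theta_0\sigma''+\frac1\gamma Q_1.$$
Multiplying the first by $\gamma\theta_0$, the second by $\gamma\theta_1$, and adding, we obtain
$$\gamma(\theta_0+\theta_1)V''=r\theta_0Q_0+\theta_1Q_1.\tag{12}$$

*Step 2: bounding the weights.* Since $r\ge1$, we have $\ln r\le\frac12(r-1/r)=\gamma(2+\gamma)/(2r)$. Parts (iii) and (ii) of Lemma 4.2 now give
$$r\theta_0\ge\gamma-\ln r\ge\frac{\gamma^2}{2r},\qquad 0\le\theta_1\le\frac{r\ln r}{\gamma}-1\le\frac\gamma2.\tag{13}$$

*Step 3: bounding $Q_0$.* Let $m=\mathrm E_0W$. Since $L_0-L_1=1$ along the curve, $L_0'=L_1'$, and so $\mathrm E_1W=rm$. By (4), $\mathrm E_0[(1+\xi)W]=r^2m$. Therefore
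$$\mathrm{Cov}_0(W,\xi)=r^2m-rm=r\gamma m.$$
The Cauchy–Schwarz inequality and Lemma 4.2(i) give $\mathrm{Var}_0W\ge r^2m^2$. Hence
$$Q_0\le-\gamma(2+\gamma)m^2.\tag{14}$$

*Step 4: bounding $Q_1$.* Let $U=1/(1+\xi)$. By (4), $\mathrm E_1U=1/r$ and $\mathrm E_1[WU]=m/r$. So $\mathrm{Cov}_1(W,U)=-\gamma m/r$. Moreover, by (4) and Lemma 4.2(iv),
$$\mathrm{Var}_1U=\frac{\mathrm E_0U}{r}-\frac1{r^2}\le\frac1{1+2\gamma}-\frac1{r^2}=\frac{\gamma^2}{(1+2\gamma)r^2}.$$
The Cauchy–Schwarz inequality gives $\mathrm{Var}_1W\ge(1+2\gamma)m^2$. Hence
$$Q_1\le r^2m^2-(1+2\gamma)m^2=\gamma^2m^2.\tag{15}$$

Substituting (13)–(15) in (12), we find
$$\gamma(\theta_0+\theta_1)V''\le-\frac{\gamma^3(2+\gamma)}{2r}m^2+\frac{\gamma^3}2m^2=-\frac{\gamma^3m^2}{2r}\le0.$$
Since $\theta_0+\theta_1>0$ by (13), we conclude that $V''\le0$. ∎

We can now identify the majorant.

**Theorem 4.5.** *Let $q>1$. The polygon with vertices $(0,0)$ and $(a_k,C_q(a_k))$, $k\in\mathbb N$, is concave, and it is the graph of $\widehat C_q$.*

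*Proof.* All vertices except the origin lie on the graph of $V$. By Lemma 4.4, the slopes of the edges are non-increasing from the second edge on. The first edge has slope $q$. The second has a smaller slope, because $\ell(1,a)=a^2/(1+a)$ has derivative below 1. So the polygon is concave.

The polygon equals $C_q$ on $(0,a_1]$. It lies above $C_q$ on each $[a_k,a_{k+1}]$, since $C_q$ is convex there by (9). Finally, every concave majorant of $C_q$ lies above the chords of $C_q$. ∎

**Example 4.1.** Table 2 shows the first vertices for $q=15$, the value in Example 3.2 of Karsten et al. (2011). The loads $0.8$, $0.9$ and $1$, which violate concavity in that example, all lie between $a_3$ and $a_4$. ♦

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_k$ | 0.071 | 0.323 | 0.693 | 1.139 |
| $C_q(a_k)$ | 1.07 | 2.18 | 3.29 | 4.39 |
| slope of the edge ending at $a_k$ | 15 | 4.42 | 2.99 | 2.46 |

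*Table 2: The polygon for $q=15$, rounded.*

### 4.3 The costs between two switching loads

The next lemma says that the curvature of $\ell(s,\cdot)$ grows no faster than that of $a^{s+1}$. Its proof uses the sign-change criterion of Karlin and Novikoff (1963).

**Lemma 4.6.** *For $s\in\mathbb N$, the function $a^{1-s}\,\partial^2\ell(s,a)/\partial a^2$ is non-increasing in $a$.*

*Proof.* By (9), this function equals
$$\frac{\ell(s,a)}{a^{s+1}}\cdot(a\gamma)^2\cdot\big(1-\mathrm{Var}_0(\xi/\gamma)\big).$$
All three factors are non-negative, so it suffices to show that each is non-increasing. For the first, this is clear from (1). For the second, (1) and (3) show that $a\gamma$ equals $s+1$ minus the mean of a Poisson($a$) variable conditioned to be at most $s$. That mean increases in $a$.

For the third factor, let $a<\tilde a$ and $\tilde\gamma=\gamma(s,\tilde a)$. Then $\gamma>\tilde\gamma$ by (3). At load $a$, the variable $\xi/\gamma$ has a density $u(t)$ proportional to $e^{-a\gamma t}(1+\gamma t)^s$. Let $\tilde u$ be the corresponding density at load $\tilde a$. Then
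$$\frac{d^2}{dt^2}\ln\frac{u(t)}{\tilde u(t)}=\frac{s}{(t+1/\tilde\gamma)^2}-\frac{s}{(t+1/\gamma)^2}<0.$$
Both densities have mean 1, so $u-\tilde u$ changes sign at least twice. As $\ln(u/\tilde u)$ is strictly concave, there are exactly two sign changes, at some $t_-<t_+$, in the order $-,+,-$. Therefore
$$\int_0^\infty t^2(u-\tilde u)\,dt=\int_0^\infty(t-t_-)(t-t_+)(u-\tilde u)\,dt\le0.$$
So $\mathrm{Var}_0(\xi/\gamma)$ is non-decreasing in $a$. ∎

This lets us compare each arc of $C_q$ with the curve $t\mapsto s+t^{s+1}$.

**Lemma 4.7.** *Let $q,a>0$, and let $s$ attain the minimum in $C_q(a)$. Then $\widehat C_q(a)\le\rho_sC_q(a)$ and $\widehat C_q(a)\le C_q(a)+\delta_s$.*

*Proof.* If $s=0$, the line through the origin with slope $q$ is a concave majorant of $C_q$ that touches it at $a$, and both claims hold.

Let $s\ge1$. Then $q>1$ and $a\in[v,w]$, where $v=a_s$ and $w=a_{s+1}$. Put $f=q\ell(s,\cdot)$ and $\Delta=w-v$, and define
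$$e(t)=f(v+t\Delta)-f(v)-t\Delta f'(v),\qquad 0\le t\le1.$$
We first show that $e(t)\ge t^{s+1}e(1)$. For $y\in[0,1]$, Lemma 4.6 gives
$$f''(v+yt\Delta)\ge\Big(\frac{v+yt\Delta}{v+y\Delta}\Big)^{s-1}f''(v+y\Delta)\ge t^{s-1}f''(v+y\Delta).$$
By Taylor's formula,
$$e(t)=t^2\Delta^2\int_0^1(1-y)f''(v+yt\Delta)\,dy\ge t^{s+1}e(1).\tag{16}$$

Next we show that $e(1)\le1$. At the left endpoint, (3), (10) and (4) give $f'(v)=\gamma(s,v)/\gamma(s-1,v)\ge1$. At the right endpoint, with $\gamma=\gamma(s,w)$, (10) and (3) give $f(w)=r/\gamma$ and $f'(w)=r$. Thus
$$0\le e(1)\le f(w)-f(v)-\Delta\le\big(f(w)-f(v)\big)\Big(1-\frac1r\Big)\le f(w)\frac\gamma r=1.\tag{17}$$
The first and third inequalities hold because $f$ is convex, the third through $f(w)-f(v)\le\Delta f'(w)$.

Now write $a=v+t\Delta$. By Theorem 4.5, $\widehat C_q$ is the chord of $s+f$ on $[v,w]$. Together with (16) and (17), this gives
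$$\widehat C_q(a)-C_q(a)=te(1)-e(t)\le e(1)(t-t^{s+1}),$$
$$C_q(a)\ge s+e(t)\ge e(1)(s+t^{s+1}).$$
The additive bound follows from the first line and (17). The multiplicative bound follows from both lines, since $t-t^{s+1}\le(\rho_s-1)(s+t^{s+1})$. ∎

We arrive at our first main result.

**Theorem 4.8.** *Let $\varphi$ be a resource pooling situation. The game $d^\varphi$ in (7) is concave. For every nonempty coalition $M$, with $s=S^*_M$,*
$$c^\varphi(M)\le d^\varphi(M)\le\rho_s\,c^\varphi(M)\le\frac{1+\sqrt2}{2}\,c^\varphi(M)$$
*and*
$$d^\varphi(M)\le c^\varphi(M)+\delta_s\big(H(s+1)-H(s)\big).$$

*Proof.* The function $\widehat C$ is concave and non-negative, so it stays concave when we give it the value 0 at 0. Its increment over an interval of fixed length therefore does not grow as the interval moves to the right. Hence $d^\varphi$ is concave. The bounds follow from Lemmas 4.1 and 4.7. ∎

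Theorem 4.8 has a use for pools that grow over time. Under the proportional rule, all payments are recomputed whenever a player enters. The members may prefer payments that are fixed on entry, even if the pool then runs a surplus.

**Corollary 4.9.** *Let the players of a resource pooling situation enter in any order. Each can be given a fixed payment on entry, without knowledge of later entrants, such that the payments cover the costs of the pool at every stage and no coalition $M$ pays more than $\rho_1c^\varphi(M)$.*

*Proof.* Use the marginal vector $x$ of $d^\varphi$ for the order of entry. If $P$ is the set of players present at some stage, then $x_P=d^\varphi(P)\ge c^\varphi(P)$. Since $d^\varphi$ is concave, $x_M\le d^\varphi(M)\le\rho_1c^\varphi(M)$ for all $M$. ∎

## 5 Sharpness

In this section we show that the constants $\rho_s$ and $\delta_s$ cannot be lowered. The examples combine low demand with high penalties, as is typical of critical spare parts.

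Fix $s\in\mathbb N$ and positive weights $(\omega_i)_{i\in N}$ with $\omega_N=1$. For $\varepsilon>0$, let $\varphi_\varepsilon$ be the linear situation with
$$\lambda_i=\varepsilon\omega_i,\qquad\tau=1,\qquad H(k)=k,\qquad p=s!/\varepsilon^{s+1}.$$

**Lemma 5.1.** *For small enough $\varepsilon$, every nonempty coalition $M$ has $S^*_M=s$ and $s<c^{\varphi_\varepsilon}(M)<s+1$. Moreover, $c^{\varphi_\varepsilon}(M)\to s+\omega_M^{s+1}$ as $\varepsilon\downarrow0$.*

*Proof.* By (1), the costs of $M$ with $k$ servers are
$$k+\frac{s!}{k!}\cdot\frac{\varepsilon^{k-s}\,\omega_M^{k+1}}{\sum_{j=0}^k(\varepsilon\omega_M)^j/j!}.$$
For $k<s$ they tend to infinity, and for $k>s$ they exceed $s+1$. For $k=s$ they lie strictly between $s$ and $s+1$ and have the stated limit. ∎

In the limit, a small player has stand-alone costs of about $s$, and the others together add about 1. Some of those others must pay at least their pro rata share of this amount, although they add much less when they join the small player. This observation gives our second main result.

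**Theorem 5.2.** *Let $s\in\mathbb N$ and $\eta>0$. There is a linear situation $\varphi$ with $h=1$ and identical players, in which every nonempty coalition holds $s$ servers, with the following properties.*

(i) *For every $x\in\mathbb R^N$ with $x_1\ge c^\varphi(\{1\})$ and $x_N\ge c^\varphi(N)$, there are nonempty coalitions $M$ and $R$ with*
$$x_M>(\rho_s-\eta)\,c^\varphi(M),\qquad x_R>c^\varphi(R)+\delta_s-\eta.$$

(ii) *For every exact game $d\ge c^\varphi$, and in particular for every concave one, there are nonempty coalitions $M$ and $R$ with*
$$d(M)>(\rho_s-\eta)\,c^\varphi(M),\qquad d(R)>c^\varphi(R)+\delta_s-\eta.$$

*Proof.* Take $\varphi=\varphi_\varepsilon$ with $n\ge2$ players of weight $1/n$, and let $x$ be as in (i). For $k\in\{0,\dots,n-1\}$, let $M_k$ consist of player 1 and the $k$ other players who pay most. With $t=k/(n-1)$,
$$x_{M_k}\ge x_1+t(x_N-x_1)\ge(1-t)\,c^\varphi(\{1\})+t\,c^\varphi(N).$$
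Neither the right-hand side nor $c^\varphi(M_k)$ depends on $x$. By Lemma 5.1, as $\varepsilon\downarrow0$ the right-hand side has a limit of at least $s+t$, while
$$c^\varphi(M_k)\to s+\Big(\frac{k+1}{n}\Big)^{s+1}.$$
Note that $|(k+1)/n-t|\le1/n$. For large $n$, we can choose one $k$ with $t$ close to the first maximizer in (6), and another with $t$ close to the second. Choosing $\varepsilon$ small enough for this $n$ proves (i).

For (ii), exactness provides a vector $x$ in the core of $d$ with $x_1=d(\{1\})$. This vector satisfies the conditions in (i), and $d(M)\ge x_M$ for all $M$. ∎

Part (ii) shows that both bounds of Theorem 4.8 are best possible for every $s\ge1$. Part (i), with $s=1$, shows that the factor in Corollary 4.9 is best possible, even if all entrants are known in advance.

## 6 Other allocation rules

If resource pooling games were concave, the Shapley value would be a stable alternative to the proportional rule. It can fail with five players.

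**Example 6.1.** Return to Example 3.1, and write $b_k=1.5k^2/(100+k)$. In a random order, player 5 has $0,1,2,3$ or $4$ predecessors with equal probability. So
$$\Phi_5(c^\varphi)=\frac15\Big(1+b_4+\sum_{k=1}^4(b_{k+4}-b_k)\Big)\approx0.6475.$$
The four small airlines together pay $1+b_8-\Phi_5(c^\varphi)\approx1.2414$. On their own they would pay $1+b_4\approx1.2308$. ♦

With more players the overcharge can be much larger.

**Theorem 6.1.** *The supremum of $\Phi_M(c^\varphi)/c^\varphi(M)$, over all resource pooling situations $\varphi$ and nonempty coalitions $M$, is at least $(1+\sqrt2)/2$ and at most 2. The lower bound holds already for linear situations in which every nonempty coalition holds one server.*

*Proof.* Take $s=1$ in Lemma 5.1, with $n$ players. The limit game has costs
$$1+\omega_M^2=1+\sum_{i\in M}\omega_i^2+\sum_{i,j\in M,\ i<j}2\omega_i\omega_j.$$
The Shapley value divides each term equally over the players involved in it, where the constant involves all players. So it charges player $i$ the amount $1/n+\omega_i$.

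Let $M$ consist of all players but one, and choose the weights such that $\omega_M=t_1$. Since the Shapley value is continuous in the game,
$$\lim_{\varepsilon\downarrow0}\frac{\Phi_M(c^{\varphi_\varepsilon})}{c^{\varphi_\varepsilon}(M)}=\frac{1-1/n+t_1}{1+t_1^2}.$$
This tends to $\rho_1$ as $n\to\infty$.

For the upper bound, let $y=\lambda_M\tau$ and set $C(0)=0$. A marginal vector charges $M$ the increments of $C$ over non-overlapping intervals of total length $y$. As $C$ is non-decreasing, the parts inside $[0,y]$ contribute at most $C(y)$. As $C(a)/a$ is non-increasing, $C$ has Lipschitz constant at most $C(y)/y$ on $[y,\infty)$. So the other parts contribute at most $C(y)$ as well. Averaging over all orders completes the proof. ∎

One may hope for another stable rule that differs substantially from the proportional one, for instance by giving quantity discounts. The next theorem limits this hope when no player is dominant.

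**Theorem 6.2.** *Let $|N|\ge2$, let $\omega$ be positive weights with $\omega_N=1$, and let $\eta>0$. There is a linear situation $\varphi$ with arrival rates proportional to $\omega$, with $c^\varphi(\{i\})>1$ for all $i$ and $c^\varphi(N)<2$, in which every stable $x$ satisfies*
$$\sum_{i\in N}|x_i-\mathcal A_i(\varphi)|\le\Big(\sum_{i\in N}\omega_i^2+\eta\Big)c^\varphi(N).$$

*Proof.* Take $\varphi=\varphi_\varepsilon$ with $s=1$. The bounds on the costs are in Lemma 5.1. A stable $x$ has $x_i\ge c^\varphi(N)-c^\varphi(N\setminus\{i\})$, and it has the same sum as $\mathcal A(\varphi)$. Hence
$$\sum_i|x_i-\mathcal A_i(\varphi)|=2\sum_i\big(\mathcal A_i(\varphi)-x_i\big)^+\le2\sum_i\big(\mathcal A_i(\varphi)-c^\varphi(N)+c^\varphi(N\setminus\{i\})\big)^+.$$
As $\varepsilon\downarrow0$, the $i$th term of the last sum tends to $2\omega_i-1+(1-\omega_i)^2=\omega_i^2$, and $c^\varphi(N)\to2$. So the claim holds for small $\varepsilon$. ∎

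For $n$ players of comparable size, pooling in this situation saves more than a fraction $1-2/n$ of the stand-alone costs. Yet a stable allocation can move only a fraction $O(1/n)$ of the joint costs away from the proportional allocation.

## 7 Conclusion

The stability theorem of Karsten et al. (2011) cannot be strengthened to concavity, and we have determined by how much it falls short. Every resource pooling game is within a factor $(1+\sqrt2)/2$ of a concave game, and within the cost of one server. For a coalition with $s$ servers the sharp constants are $\rho_s$ and $\delta_s$. They remain sharp if concavity is weakened to exactness.

One question is left open. Theorem 6.1 places the worst overcharge of the Shapley value between $(1+\sqrt2)/2$ and 2, and we do not know its exact value.
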